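# The limits of decorrelation by recurrent feedback in stochastic spiking circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Neurons inherit correlations from shared input, and recurrent inhibition removes part of them. We determine how much any recurrent circuit can remove. In our model, $N$ neurons receive shared and private Ornstein–Uhlenbeck currents. They fire with an intensity that increases with the total current and has bounded logarithmic slope. The feedback to a neuron may be any causal function of $K$ spike trains, and the state is stationary with bounded mean variance.

For a bounded intensity function and large $N$ and $K$, we prove that the smallest mean covariance of the currents at zero lag is of order $N^{-1/2}+K^{-1}$. For linear synapses whose total weight per neuron is at most a large number $W$, the order is $N^{-1/2}+K^{-1}+W^{-1}$. Clusters of inhibitory neurons attain both. For the intensity $e^{\beta x}$, mean rate at most $\nu$, shared noise amplitude $\sigma$ and $K\gg\sqrt N$, the minimum is asymptotic to $\sigma/(\beta\sqrt{\nu N})$.

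We also consider neurons of any type whose input is corrupted by private white noise, such as noisy integrate-and-fire neurons. At bounded mean rate and variance, no well-posed circuit of these neurons gets below order $(N\log N)^{-1/3}$.

## 1 Introduction

Neighboring neurons share many afferents, yet the correlations measured between them are usually small [1, 2]. Intracellular recordings suggest a reason: inhibition follows excitation closely and can cancel its shared fluctuations [3].

Models have established this mechanism for particular architectures [4, 5, 6]. Bernacchia and Wang [7] analyzed a linear random circuit with $K$ inhibitory connections per neuron, of strength $g/\sqrt K$. They found a mean covariance at zero lag proportional to $1/(1+g\sqrt K)$, and a cross-correlogram of width $K^{-1/2}$. They suggested that the number of connections may matter more than the number of neurons, and that the linear result carries over to spiking networks. Later work has treated structured connectivity [8], proved mean-field limits for balanced networks [9], and derived covariance formulas for given nonlinear and spiking networks [10, 11].

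Each of these studies starts from a circuit and computes its activity. They leave open how small correlations can be made, and what prevents a better circuit from making them smaller. The formula of [7] has no floor, since it tends to zero as $g$ grows.

Here we optimize over all circuits of stochastic neurons that communicate by spikes, allowing nonlinear dendrites, delays and plasticity. For bounded firing intensity and bounded mean variance, the best mean covariance of the currents is of order $N^{-1/2}+K^{-1}$. Both numbers therefore matter, with a crossover at $K\approx\sqrt N$. The exponent $K^{-1/2}$ of [7] corresponds to a third limit, set by the total synaptic weight. For exponential intensity and $K\gg\sqrt N$ we also obtain the optimal constant. For neurons with white membrane noise we show that order $N^{-1/2}$ is out of reach.

One ingredient is classical. The bound in terms of $N$ is a stationary form of the Bayesian Cramér–Rao bound for filtering and control [12, 13]. The same square-root scaling appears in limits on molecular feedback [14] and on concentration sensing [15]. The contributions of this work are the bound in terms of $K$, the proof that nonlinear inhibitory circuits match all three limits at once, and the bound for neurons with membrane noise.

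## Methods

Time is measured in units of the synaptic time constant. The current of neuron $i$ is

$$x_i(t)=\xi_i(t)+z_i(t)+r_i(t),\qquad i=1,\dots,N. \tag{1}$$

The shared input $\xi$ is the stationary solution of $d\xi=-\xi\,dt+G_{ext}\,dB$, where $B$ is a standard vector Brownian motion. We write $\Sigma=G_{ext}G_{ext}^\top$. The private inputs $z_i$ are independent, centered, stationary Ornstein–Uhlenbeck processes with unit time constant and variance $q\ge0$, independent of $B$.

Except in Theorem 2(a), the shared input is *uniform*: all $\xi_i$ equal one scalar process, with

$$d\xi=-\xi\,dt+\sigma\,dB,\qquad \sigma>0 .$$

The choice $\sigma^2=k_{ext}g_{ext}^2$ and $2q=\lambda_{ext}^2$ gives the input covariance of [7], averaged over the external weights.

**Circuits.** Let $S_i$ count the spikes of neuron $i$. A spike may carry an independent random mark, which we regard as part of the spike train. Let $\omega$ be any random element that is independent of $B$ and contains $z$.

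The feedback $r_i(t)$ is an arbitrary measurable function of $t$, of $\omega$ and of the spike trains up to time $t$. We require it to be right-continuous with left limits for every continuation of the trains by finitely many spikes. A random connectivity is held fixed in all averages.

A circuit has *in-degree $K$* if each $r_i$ uses only the trains in a set $\partial i$ of at most $K$ neurons. Neuron $i$ is counted if its own train is used. A circuit is *linear of weight $W$* if

$$r_i(t)=b_i+\sum_jG_{ij}\sum_{\text{spikes }s\le t\text{ of }j}\alpha_s\,e^{-(t-s)},\qquad \sum_j|G_{ij}|\le W, \tag{2}$$

where the amplitudes $\alpha_s\in[0,1]$ are the marks. The case $\alpha_s=1$ is the usual current-based synapse.

**Neurons.** Given $B$, $\omega$ and the earlier spikes, neuron $i$ fires with intensity $\phi(x_i(t-))$, and no two neurons fire simultaneously. The function $\phi$ is positive and continuously differentiable, with

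$$0<\phi'\le\beta\phi . \tag{3}$$

The logistic function and $e^{\beta x}$ are examples. A different class of neurons is introduced at the end of the Results.

**States and statistics.** We consider states in which the currents, the spikes and the increments of $B$ are jointly stationary, with finite variances and finite rates $\nu_i$. States are causal: the increments of $B$ after time $t$ are independent of $\omega$ and of the history up to $t$, taken together. The mean rate is $N^{-1}\sum_i\nu_i$.

Let $Q$ be the covariance matrix of $x(t)$, and define

$$\bar v=\frac1N\sum_iQ_{ii},\qquad \bar c=\frac1{N(N-1)}\sum_{i\ne j}Q_{ij},\qquad \bar c_{\rm abs}=\frac1{N(N-1)}\sum_{i\ne j}|Q_{ij}| .$$

The mean correlation of [7] is $\bar c/\bar v$. Adding private noise lowers this ratio trivially, so we minimize $\bar c$ under a bound on $\bar v$. The population current $m=N^{-1}\sum_ix_i$ satisfies

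$$\bar c=\frac N{N-1}\Big(\operatorname{Var}m-\frac{\bar v}N\Big). \tag{4}$$

## Results

We first state the optimum. We then give the three lower bounds and the circuit that meets them. The lower bounds are proved in Appendix 1, and the circuit is analyzed in Appendix 2.

**Theorem 1.** *Fix $\phi$, $\sigma$, $q$ and $v>q$, and consider circuits with $\bar v\le v$ and in-degree $K\le N$.*

*(a) Let $\phi$ be bounded. For all $N$, $K$ and $W$ larger than a constant,*

$$\inf_{\text{all circuits}}\bar c\ \asymp\ \frac1{\sqrt N}+\frac1K,\qquad\qquad \inf_{\text{linear of weight }W}\bar c\ \asymp\ \frac1{\sqrt N}+\frac1K+\frac1W .$$

*Here $\asymp$ means that the ratio lies between two positive constants. All constants depend only on $\phi,\sigma,q,v$.*

*(b) Let $\phi(x)=e^{\beta x}$ and fix $\nu>0$. If $N\to\infty$ and $K/\sqrt N\to\infty$, then over all circuits with mean rate at most $\nu$,*

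$$\inf\bar c=(1+o(1))\,\frac{\sigma}{\beta\sqrt{\nu N}} .$$

*Both statements also hold for $\bar c_{\rm abs}$. The upper bounds are achieved by linear circuits with only inhibitory recurrent synapses.*

With $K$ synapses of size $g/\sqrt K$ we have $W=g\sqrt K$, and the third term sets the order. So $K^{-1/2}$ is the best order that any wiring of such synapses can give. It is also the best order among all circuits when $K$ is proportional to $N$. When $K\le\sqrt N$, stronger synapses reach $K^{-1}$ while the variance stays bounded.

The limit set by the number of neurons comes from the finite information in their spikes. We write $Q\succeq P$ when $Q-P$ is positive semidefinite.

**Theorem 2.** *(a) Let $\Sigma$ be arbitrary. Let $F$ be diagonal with $F_{ii}\ge\mathbb E[\phi'(x_i)^2/\phi(x_i)]$, for example $F_{ii}=\beta^2\nu_i$. If $P\succeq0$ solves $2P+PFP=\Sigma$, then $Q\succeq P$. In particular, if every $\nu_i\le\nu$, then*

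$$Q\succeq\frac{(I+\beta^2\nu\,\Sigma)^{1/2}-I}{\beta^2\nu}. \tag{5}$$

*(b) For uniform input and mean rate at most $\nu$, put*

$$\gamma=\sqrt{1+\beta^2\sigma^2\nu N},\qquad p=\frac{\sigma^2}{1+\gamma}.$$

*Then $\operatorname{Var}m=(1+\Delta)p$ with $\Delta\ge0$, and at every lag $s$,*

$$\big|\operatorname{Cov}(m(t+s),m(t))-p\,e^{-\gamma|s|}\big|\le p\,(2\sqrt\Delta+\Delta). \tag{6}$$

Part (a) is a bound of the type found by Snyder and Rhodes [13]. It says that feedback can at best reduce a large eigenvalue of the input covariance to the order of its square root.

Equation (6) fixes the time course as well. Circuits that are asymptotically optimal in Theorem 1(b) have $\Delta\to0$. By (6), they all have the same mean cross-correlogram to leading order: an exponential whose height and width are both of order $N^{-1/2}$.

The other two limits concern how quickly feedback can reach a single neuron. Let

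$$V(\delta)=\tfrac12\sigma^2(1-e^{-2\delta})$$

be the variance of the new shared input that arrives during a time $\delta$.

**Theorem 3.** *Suppose $\phi\le\phi_{\max}$. Then $\operatorname{Var}m\ge V(\delta)/4$ in each of the following cases.*

*(a) The circuit has in-degree $K$, and $\displaystyle\delta=\frac1{2\phi_{\max}K}\log\Big(1+\frac1{4\beta^2\bar v}\Big)$.*

*(b) The circuit is linear of weight $W$, and $\displaystyle\delta=\frac{\log(3/2)}{\beta\phi_{\max}W}$.*

In a time of order $1/K$, only a bounded number of spikes can influence a neuron on average, even through chains of other neurons. One might hope to amplify these few spikes and let the errors average out over a very large population. Part (a) shows that this fails at bounded variance, however large $N$ is.

We now describe the optimal circuit. Fix an operating point $b$ and set

$$\nu_0=\mathbb E\,\phi(b+z_i),\qquad \kappa=\mathbb E\,\phi'(b+z_i)/\nu_0 .$$

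Partition the neurons into clusters, with no connections between clusters. Every neuron receives the constant drive $b+\Gamma$. In a cluster of size $n$, each spike lowers the currents of all $n$ neurons by the same amount

$$J=\min(w,\mathcal E/\beta),\qquad\text{where}\qquad n\nu_0\,\frac{1-e^{-\beta w}}\beta=\Gamma . \tag{7}$$

Here $\mathcal E$ is a standard exponential variable, drawn independently for each spike. This is a circuit of the form (2), with $G_{ij}=-w$ inside the cluster. All spikes have full amplitude except for a fraction of at most $\beta w$. These exceptions make the dynamics order-preserving, which the proof uses.

**Theorem 4.** *Let $\phi$ satisfy (3), and let $n_{\min}$ be the smallest cluster size. Suppose $\Gamma\to\infty$ and $\Gamma/n_{\min}\to0$. Then the cluster circuit eventually has a stationary state. Its rates tend to $\nu_0$, its variances tend to $q$, its weight is $(1+o(1))\Gamma/\nu_0$, and*

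$$\bar c_{\rm abs}\le\frac{1+o(1)}{2\kappa}\Big(\frac{\sigma^2}\Gamma+\frac\Gamma{\nu_0N}\Big). \tag{8}$$

*All error terms are uniform in $N$ and in the partition.*

The first term in (8) is the covariance found in [7], with $\kappa\Gamma$ in the role of $1+g\sqrt K$. The second is the shot noise of the inhibitory spikes, which a linear rate model does not contain. Stronger inhibition lowers the first term and raises the second.

**Proof of Theorem 1.** The lower bounds follow from Theorems 2(b) and 3 and from (4), because $v/N$ is negligible compared with $N^{-1/2}$. In part (a) we use $\nu=\phi_{\max}$.

For the upper bounds, take clusters with sizes between $K/3$ and $K$. In part (a), apply Theorem 4 with $\Gamma=a\min(\sqrt N,K,W)$ for a small constant $a$, taking $W=\infty$ for the first formula.

In part (b) we have $\kappa=\beta$. Choose $b$ so that $\nu_0<\nu$, and take $\Gamma=\sigma\sqrt{\nu_0N}$. Then (8) gives $(1+o(1))\sigma/(\beta\sqrt{\nu_0N})$, and we let $\nu_0\uparrow\nu$. Since $\bar c\le\bar c_{\rm abs}$, the same conclusions hold for both quantities. ∎

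For a single cluster, this choice gives $w\approx\sigma/\sqrt{\nu N}$. The inverse square-root scaling of synapses, which balanced-network models take as an assumption, thus solves the optimization problem.

### Integrate-and-fire neurons

We now drop the intensity $\phi$ and let neuron $i$ be driven by $x_i+\sigma_m\dot Y_i$. The $Y_i$ are independent standard Brownian motions, independent of $B$ and $\omega$, and $\sigma_m>0$.

The spikes of neuron $i$ may be any causal function of $\omega$ and of the increments of $\int x_i\,ds+\sigma_mY_i$. This includes leaky and exponential integrate-and-fire neurons with white membrane noise, with or without adaptation. The feedback is as general as before. States are stationary, and causal with respect to both $B$ and $Y$.

We call the circuit *well posed* if, given the past, its equations have a unique measurable solution on each bounded time window. We require the same when the output of any one neuron is suppressed in that window. For integrate-and-fire neurons the solution is built spike by spike, so this only excludes infinitely many spikes in finite time.

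**Theorem 5.** *In every well-posed circuit of such neurons with mean rate at most $\nu$, and for $0<\delta\le1/(2\nu)$,*

$$\operatorname{Var}m\ge\Big[\frac1{V(\delta)}+\frac{8N\nu\delta^2}{\sigma_m^2}\log\frac2{\nu\delta}\Big]^{-1}. \tag{9}$$

*Consequently, if $\bar v\le v$ and $N$ is large, then $\bar c\ge c\,(N\log N)^{-1/3}$, where $c>0$ depends only on $\sigma,\sigma_m,\nu$.*

The second statement follows from (9) and (4) with $\delta=(N\log N)^{-1/3}$. For these neurons, a law $\bar c\propto K^{-1/2}$ cannot hold asymptotically in dense networks, whatever the synapses.

## Discussion

Simple inhibition decorrelates as well as any mechanism that acts through spikes. For bounded intensities this holds up to a constant factor. For exponential intensities and $K\gg\sqrt N$ it holds with the exact constant. The optimal circuits need no disorder in their recurrent weights. Private input, which in [7] comes from heterogeneous external weights, keeps the variance of order one and so turns a small covariance into a small correlation.

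The closest earlier results concern a single controller or observer with access to all events. These include the bounds of [13, 14] and the analysis of control from Poisson spike trains in [16]. For concentration sensing, Mora and Nemenman [15] used a Gaussian approximation to derive the analogue of the two terms in (8) and of their minimum. Tight balance has also been derived as a solution to coding problems [17]. In a sparse network no neuron has access to all spikes. Theorem 3 gives the cost of this restriction. Theorem 1(b) shows that, for exponential intensities, the cost vanishes to leading order once $K\gg\sqrt N$.

The results have the following limits.

- They concern currents, with Gaussian input of one time constant. They do not address spike counts over long windows.
- The lower bounds allow delays, but the optimal circuits have none.
- We do not show that (5) is attained for general $\Sigma$, or that the exponent $1/3$ of Theorem 5 is attained.
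- The spiking model simulated in [7] has a hard threshold and no membrane noise. It belongs to neither of our two classes.

## Appendix 1: Lower bounds for arbitrary circuits

We absorb $z$ into $r$, which is allowed because $z$ is part of $\omega$. Fix a window $(t_0,t]$. The *past* consists of $\omega$ and of all noises and spikes up to $t_0$.

### Proof of Theorem 2

Let $dM_i=dS_i-\phi(x_i)\,ds$, and let $D(s)$ be diagonal with entries $(\phi'/\phi)(x_i(s-))$. The $M_i$ are orthogonal martingales in a filtration that contains the whole path of $B$. Integrals against them are therefore uncorrelated with all square-integrable functions of $B$.

For a deterministic, square-integrable vector function $k$, set

$$h(s)=\int_{t_0}^se^{-(s-s')}G_{ext}k(s')\,ds',\qquad \mathcal I=\int_{t_0}^tk^\top dB,\qquad \mathcal M=\int_{t_0}^th^\top D\,dM .$$

We claim that

$$\mathbb E\big[x(t)(\mathcal I-\mathcal M)\big]=h(t). \tag{10}$$

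We may assume $k\neq0$. Condition on the past. By the likelihood formula for point processes [18], the noise and the spikes in the window have density

$$L=\prod_i\exp\Big(\int_{t_0}^t\log\phi(x_i(s-))\,dS_i-\int_{t_0}^t(\phi(x_i)-1)\,ds\Big)$$

with respect to Wiener measure times independent unit-rate Poisson processes with the same mark laws.

In the window write $B=B^\perp+y\int k$, where $y=\mathcal I/\|k\|^2$. The variable $y$ is independent of $B^\perp$ and has a Gaussian density $\rho$ with $\rho'=-\mathcal I\rho$. When the spikes are held fixed, so is $r$, and hence $\partial_yx=h$. It follows that

$$\partial_y(L\rho)=(\mathcal M-\mathcal I)L\rho .$$

Since $\mathcal M$ and $\mathcal I$ are square-integrable, both $L\rho$ and its derivative are integrable in $y$ for almost all values of the other variables. The derivative therefore integrates to zero.

Thus $\mathcal I-\mathcal M$ has mean zero given the past and the spikes in the window, and it is uncorrelated with $r(t)$. Also $\mathbb E[\xi(t)\mathcal I]=h(t)$ and $\mathbb E[\xi(t)\mathcal M]=0$. This proves (10).

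Now let $A=I+PF$. It is similar to $I+F^{1/2}PF^{1/2}$, so its eigenvalues are at least one. Define

$$X(t)=\int_{-\infty}^te^{-A(t-s)}\big(G_{ext}\,dB-PD\,dM\big).$$

Since $AP+PA^\top=\Sigma+PFP$, we have

$$\operatorname{Cov}X\preceq\int_0^\infty e^{-As}(\Sigma+PFP)e^{-A^\top s}\,ds=P .$$

For a vector $a$, take $k(s)=G_{ext}^\top e^{-A^\top(t-s)}a$ and put $h_\infty(s)=Pe^{-A^\top(t-s)}a$. The equation for $P$ gives $\dot h_\infty+h_\infty=G_{ext}k$. Hence $h(s)=h_\infty(s)-e^{-(s-t_0)}h_\infty(t_0)$.

As $t_0\to-\infty$, the variable $\mathcal I-\mathcal M$ converges in mean square to $a^\top X(t)$. So (10) gives $\mathbb E[x(t)X(t)^\top]=P$, and

$$0\preceq\operatorname{Cov}(x-X)=Q-2P+\operatorname{Cov}X\preceq Q-P .$$

This proves (a). The choice $F=\beta^2\nu I$ gives (5).

For (b), choose $F_{ii}\ge\beta^2\nu_i$ with $\operatorname{Tr}F=\beta^2\nu N$. Then $P=p\mathbf 1\mathbf 1^\top$ solves the equation, and $A\mathbf 1=\gamma\mathbf 1$. All components of $X$ equal one process $X_0$. It is driven by noise with orthogonal increments, so its autocovariance is $p'e^{-\gamma|s|}$ for some $p'\le p$.

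The residual $R=m-\mathbb Em-X_0$ satisfies

$$\mathbb ER^2+(p-p')=\operatorname{Var}m-p=p\Delta .$$

Hence $\Delta\ge0$. Expanding the autocovariance of $X_0+R$, the left side of (6) is at most $(p-p')+2(p'\,\mathbb ER^2)^{1/2}+\mathbb ER^2$. This gives (6). ∎

### Proof of Theorem 3

From now on the input is uniform, $t_0=t-\delta$, and $k(s)=\sigma e^{-(t-s)}/V(\delta)$. Then

$$\mathbb E\mathcal I^2=\frac1{V(\delta)},\qquad h(s)=\mathbb E[\xi(s)\mathcal I]=\frac{\sinh(s-t_0)}{\sinh\delta}\in[0,1],\qquad h(t)=1. \tag{11}$$

It suffices to prove

$$\frac1N\sum_i\big|\mathbb E[r_i(t)\mathcal I]\big|\le\frac12 . \tag{12}$$

Indeed, (12) gives $\operatorname{Cov}(m(t),\mathcal I)\ge1/2$, and the Cauchy–Schwarz inequality gives $\operatorname{Var}m\ge V(\delta)/4$.

Generate the spikes in the window by thinning. Each neuron has independent marked Poisson candidates of rate $2\phi_{\max}$. A candidate $a=(j,s)$ is accepted, using an independent uniform variable, with probability

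$$\pi_a=\frac{\phi(x_j(s-))}{2\phi_{\max}}\le\frac12 .$$

Let $\chi_a\in\{0,1\}$ record the decision.

**(a)** We explore backward from neuron $i$, as in the clan-of-ancestors construction [19]. Let $\mathcal A_i$ be the set of candidates that lie on some chain $(j_1,s_1),\dots,(j_l,s_l)$ with

$$j_1\in\partial i,\qquad j_{l'+1}\in\partial j_{l'},\qquad t\ge s_1>\dots>s_l>t_0 .$$

Counting chains gives

$$\mathbb E|\mathcal A_i|\le\sum_{l\ge1}\frac{(2\phi_{\max}K\delta)^l}{l!}=\frac1{4\beta^2\bar v}.$$

Condition on the past and on all candidates and their marks. Then $r_i(t)$ is a function of the finitely many decisions in $\mathcal A_i$. For $a\in\mathcal A_i$, the probability $\pi_a$ depends only on $B$ and on earlier decisions in $\mathcal A_i$. Given $B$, these decisions therefore have law

$$\Pi=\prod_{a\in\mathcal A_i}\pi_a^{\chi_a}(1-\pi_a)^{1-\chi_a}.$$

With $y$ as in the previous proof,

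$$\mathcal M_i:=\partial_y\log\Pi=\sum_{a=(j,s)\in\mathcal A_i}h(s)\,\frac{\phi'}{\phi}(x_j(s-))\,\frac{\chi_a-\pi_a}{1-\pi_a}.$$

Apply Gaussian integration by parts in $y$ for each of the finitely many outcomes. This gives $\mathbb E[r_i(t)\mathcal I]=\mathbb E[r_i(t)\mathcal M_i]$.

Given $B$ as well, the terms of $\mathcal M_i$, taken in time order, are martingale differences. Each has conditional variance at most $\beta^2\pi_a/(1-\pi_a)\le\beta^2$. So $\mathcal M_i$ is centered and uncorrelated with $\xi(t)$, and $\mathbb E\mathcal M_i^2\le1/(4\bar v)$. Therefore

$$\big|\mathbb E[r_i(t)\mathcal I]\big|=\big|\operatorname{Cov}(x_i(t),\mathcal M_i)\big|\le\tfrac12\sqrt{Q_{ii}/\bar v}.$$

Averaging over $i$ proves (12).

**(b)** Run a second copy of the circuit with input $\xi+\eta h$, where $\eta>0$. Use the same past, candidates, marks and uniform variables, which is the standard coupling of [20]. Let $d(s)=\max_i\mathbb E|r_i^\eta(s)-r_i(s)|$. Since $\phi'\le\beta\phi_{\max}$, equation (2) gives

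$$d(s)\le W\beta\phi_{\max}\int_{t_0}^s(\eta+d(s'))\,ds' .$$

By Gronwall's inequality, $d(t)\le\eta\,(e^{W\beta\phi_{\max}\delta}-1)=\eta/2$.

The Cameron–Martin formula gives

$$\mathbb E\,r_i^\eta(t)=\mathbb E\big[r_i(t)\exp\big(\eta\mathcal I-\tfrac12\eta^2\mathbb E\mathcal I^2\big)\big].$$

Its derivative at $\eta=0$ is $\mathbb E[r_i(t)\mathcal I]$, so (12) follows. ∎

### Proof of Theorem 5

Keep $\mathcal I$ and $h$ from (11), and set $\Xi_i=\sigma_m^{-1}\int_{t_0}^th\,dY_i$. Given the past, the spikes in the window depend on the noises only through the Gaussian processes

$$\int_{t_0}^s\xi\,ds'+\sigma_m\big(Y_i(s)-Y_i(t_0)\big).$$

Each of these has covariance $\int_{t_0}^sh-\int_{t_0}^sh=0$ with $\mathcal I-\sum_j\Xi_j$. This last variable is therefore independent of $r(t)$. Its covariance with $\xi(t)$ is one, so

$$\mathbb E\Big[m(t)\Big(\mathcal I-\sum_i\Xi_i\Big)\Big]=1. \tag{13}$$

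We now use the fact that most neurons are silent in a short window. Let $E_i$ be the event that neuron $i$ fires in the window. Let $\mathcal H_i$ be generated by the past, by $B$ and by the $Y_j$ with $j\ne i$.

The solution with neuron $i$ suppressed is $\mathcal H_i$-measurable. By uniqueness, $E_i^c$ occurs exactly when neuron $i$ would stay silent under the current it has in that solution. On $E_i^c$ the two solutions coincide.

Let $\mathcal H_i^+$ be generated by $\mathcal H_i$, by the event $E_i$, and by the path $Y_i$ on $E_i$ only. All spikes and currents in the window are $\mathcal H_i^+$-measurable. Define

$$\tilde\Xi_i=\mathbb E[\Xi_i\mid\mathcal H_i^+]=\Xi_i\mathbf 1_{E_i}+g_i(x_i)\mathbf 1_{E_i^c}.$$

Here, for a given past and a prescribed current path, $g_i$ is the mean of $\Xi_i$ conditional on the isolated neuron staying silent.

For $j\ne i$, the variable $\tilde\Xi_j$ is a function of the past, the spikes, the currents and $Y_j$. It is thus $\mathcal H_i^+$-measurable, while $\Xi_i$ is $\mathcal H_j^+$-measurable. Hence

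$$\mathbb E[\tilde\Xi_i\tilde\Xi_j]=\mathbb E[\Xi_i\tilde\Xi_j]=\mathbb E[\Xi_i\Xi_j]=0 .$$

Likewise $\mathbb E[\mathcal I\tilde\Xi_i]=0$ and $\mathbb E[m(t)\tilde\Xi_i]=\mathbb E[m(t)\Xi_i]$. We may therefore replace $\Xi_i$ by $\tilde\Xi_i$ in (13), and the Cauchy–Schwarz inequality gives

$$\operatorname{Var}m\ge\Big[\frac1{V(\delta)}+\sum_i\mathbb E\tilde\Xi_i^2\Big]^{-1}. \tag{14}$$

Condition on $\mathcal H_i$, and write $\mathbb E_i$ for the conditional expectation. Then $\Xi_i$ is centered Gaussian with variance $\varsigma^2\le\delta/\sigma_m^2$. Let $\pi_i$ be the conditional probability of $E_i$. Since $\mathbb E_i\exp(\Xi_i^2/4\varsigma^2)=\sqrt2$, Jensen's inequality gives

$$\mathbb E_i[\Xi_i^2\mathbf 1_{E_i}]\le4\varsigma^2\pi_i\log(2/\pi_i).$$

The silent event contributes $(\mathbb E_i[\Xi_i\mathbf 1_{E_i}])^2/(1-\pi_i)$ to $\mathbb E_i\tilde\Xi_i^2$. For $\pi_i\le1/2$, this is at most $\mathbb E_i[\Xi_i^2\mathbf 1_{E_i}]$ by Cauchy–Schwarz. So

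$$\mathbb E_i\tilde\Xi_i^2\le8\varsigma^2\pi_i\log(2/\pi_i).$$

For $\pi_i>1/2$ the same bound follows from $\mathbb E_i\tilde\Xi_i^2\le\varsigma^2$.

Finally, $N^{-1}\sum_i\mathbb E\pi_i\le\nu\delta\le1/2$. The function $\pi\log(2/\pi)$ is concave on $[0,1]$ and increasing on $[0,1/2]$. Jensen's inequality and (14) now give (9). ∎

## Appendix 2: Covariances of inhibitory clusters

We prove Theorem 4. In a cluster of size $n$, the currents are $x_i=b+z_i+u$. Between spikes,

$$du=(\Gamma-u)\,dt+\sigma\,dB,$$

and at each spike $u$ drops by $J$. Define

$$\psi_t(u)=\frac1{n\nu_0}\sum_i\phi(b+z_i(t)+u),\qquad \psi(u)=\mathbb E\,\psi_t(u),$$

where the sum runs over the cluster and $u$ is held fixed in the expectation. Both functions satisfy (3). Also $\psi(0)=1$ and $\psi'(0)=\kappa$.

Put $\bar w=\mathbb EJ=(1-e^{-\beta w})/\beta$, so that $n\nu_0\bar w=\Gamma$. Let $T$ be the averaging operator

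$$Tg(u)=\frac1{\bar w}\int_0^we^{-\beta y}g(u-y)\,dy .$$

The generator of $u$ is

$$\mathcal L_tf=-uf'+\tfrac12\sigma^2f''+\Gamma\,(f'-\psi_t\,Tf'). \tag{15}$$

Let $\mathcal L$ be the same operator with $\psi$ in place of $\psi_t$.

The limit in the theorem is $\epsilon:=w+1/\Gamma\to0$. Constants below are independent of $n$ and $\Gamma$ once $\epsilon$ is small. We will use

$$w=(1+o(1))\frac\Gamma{\nu_0n},\qquad \frac1n\le\frac{\nu_0w}\Gamma .$$

**Step 1: an order-preserving construction.** Take an independent unit-rate Poisson process of points $(t,a)\in\mathbb R\times(0,\infty)$. At each point apply the map

$$u\mapsto u-\min\Big\{w,\ \frac1\beta\log_+\frac{n\nu_0\psi_t(u)}a\Big\}. \tag{16}$$

The points with $a<n\nu_0\psi_t(u)$ are the spikes. Assign each of them to neuron $i$ with probability proportional to $\phi(x_i)$. Given a spike, the logarithm is a standard exponential variable, so this realizes (7).

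Jumps are downward, so $u$ stays below the solution without jumps. There are therefore finitely many spikes in bounded time.

By (3), the map (16) is nondecreasing and 1-Lipschitz. Two solutions with the same noises keep their order, and their distance decays at least as fast as $e^{-t}$.

**Step 2: exponential moments and stationarity.** Choose $c>0$ with $\psi(1)\ge1+2c$ and $\psi(-1)\le1-2c$. Let $\ell_t$ be the least $\ell\ge1$ such that

$$\psi_t(\ell)\ge1+c,\qquad \psi_t(-\ell)\le1-c .$$

Since $\phi$ is increasing, $\ell_t\le C+\max_i|z_i(t)|$. Chebyshev's inequality gives $\Pr(\ell_t>1)\le C/n$. For each $a>0$, Cauchy–Schwarz then yields

$$\mathbb Ee^{a\ell_t}\le e^a+(C/n)^{1/2}(C_an)^{1/2}\le C_a' .$$

Fix $\theta\ge1$, and put $U(u)=\cosh\theta u$ and $\varrho=e^{\theta w}-1$. Then

$$|TU-U|\le\varrho U,\qquad |TU'-U'|\le\theta\varrho U. \tag{17}$$

By (15),

$$\mathcal L_tU\le\Gamma\theta U\Big[-(\psi_t-1)\tanh\theta u+\varrho\psi_t+\frac{\sigma^2\theta}{2\Gamma}\Big].$$

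For $|u|\ge\ell_t$, the difference $\psi_t-1$ has the sign of $u$, and $|\psi_t-1|\ge\frac c{2+c}(1+\psi_t)$. The bracket is then below a negative constant when $\epsilon$ is small. For $|u|\le\ell_t$ we have $\psi_t\le e^{2\beta\ell_t}$ and $U\le e^{\theta\ell_t}$. Hence, for all $u$,

$$\mathcal L_tU\le\Gamma\theta\big(-c'U+Ce^{(\theta+2\beta)\ell_t}\big).$$

Apply Itô's formula to $e^{\Gamma\theta c't}U(u(t))$ and localize. For solutions started from zero at any time, this gives

$$\mathbb E\cosh\theta u(t)\le C_\theta\qquad\text{whenever }\epsilon\le\epsilon_\theta. \tag{18}$$

By (18) and the contraction in Step 1, these solutions converge as the starting time tends to $-\infty$. The limit is a causal stationary solution, and it satisfies (18) by Fatou's lemma. Variation of constants gives it the form (2). From now on $u$ denotes this solution. The bounds (18) justify taking expectations in Itô's formula below.

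**Step 3: averaging the private input.** Let $g=\psi_t-\psi$. For fixed $y$, both $g(y)$ and $g'(y)$ are averages of $n$ independent centered variables with $L^4$ norms at most $Ce^{\beta|y|}$. Moreover,

$$\sup_ye^{-2\beta|y|}|g(y)|\le\int e^{-2\beta|y|}\big(2\beta|g|+|g'|\big)\,dy .$$

The supremum therefore has $L^4$ norm at most $Cn^{-1/2}$. By Hölder's inequality and (18), for each $a$ and for small $\epsilon$,

$$\big\|(\psi_t(u)-\psi(u))\,e^{a|u|}\big\|_2\le C_an^{-1/2}\le C_a'\sqrt{w/\Gamma}. \tag{19}$$

This bound does not require $u$ to be independent of $z$.

Stationarity gives $\mathbb E\mathcal L_tf=0$ for $f=u^2/2$. Since $Tf'(u)\ge u-w$,

$$\mathbb E\big[u(\psi(u)-1)\big]\le C(\epsilon+n^{-1/2})\to0 .$$

The function $u(\psi(u)-1)$ is nonnegative, and it is bounded away from zero outside each neighborhood of the origin. So $u\to0$ in probability.

By (18), $\mathbb E\,\Phi(u)\to\Phi(0)$ for every continuous $\Phi$ of at most exponential growth. With (19), this shows that the rates $\nu_0\mathbb E\psi_t(u)$ tend to $\nu_0$. It also shows that the variances tend to $q$.

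**Step 4: positive association.** Let $\tilde u$ be a copy of the cluster with the same $B$, and with independent private inputs and Poisson points. For continuous nondecreasing $f_1,f_2$ with finite variances,

$$\operatorname{Cov}(f_1(u),f_2(\tilde u))\ge0. \tag{20}$$

To see this, start both copies from zero at a finite time, and replace $B$ by a polygonal interpolation. By Step 1, $\mathbb E[f_1(u)\mid B]$ and $\mathbb E[f_2(\tilde u)\mid B]$ are nondecreasing functions of finitely many independent increments. The copies are independent given $B$. Harris's inequality [21] states that coordinatewise nondecreasing functions of independent variables have nonnegative covariance, so (20) holds in this case.

The solution depends continuously on the path $B$. For bounded $f_1,f_2$ we can therefore refine the interpolation and then send the starting time to $-\infty$. Truncation gives the general case.

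**Step 5: a test function.** Fix $0<\kappa'<\kappa''<\kappa$. Choose $\theta\ge1$ so large that

$$H(u):=\psi'(u)+\theta(\psi(u)-1)\tanh\theta u\ge\kappa''\qquad\text{for all }u .$$

This is possible because $\psi'\ge\kappa''$ near zero, while the second term is nonnegative and becomes uniformly large away from zero. Considering $u\le1$ and $u\ge1$ separately also gives $\psi\le CH$.

Let $f(u)=\theta^{-1}\sinh\theta u$, so that $f'=U$. By (15) and (17), for small $\epsilon$,

$$\begin{aligned}-(\mathcal Lf)'&=U+uU'-\tfrac12\sigma^2\theta^2U+\Gamma\,(\psi'\,TU+\psi\,TU'-U')\\&\ge\Gamma U\Big[H-(\beta+\theta)\varrho\,\psi-\frac{\sigma^2\theta^2}{2\Gamma}\Big]\ \ge\ \kappa'\Gamma f' .\end{aligned}$$

So $-\mathcal Lf-\kappa'\Gamma f$ is nondecreasing. By (19),

$$-\mathcal L_tf(u)=-\mathcal Lf(u)+\Gamma\zeta,\qquad \|\zeta\|_2\le C\sqrt{w/\Gamma}, \tag{21}$$

where $\zeta=(\psi_t(u)-\psi(u))\,TU(u)$.

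**Step 6: covariance between clusters.** Put

$$D_2=\operatorname{Cov}(f(u),f(\tilde u))=\operatorname{Var}\mathbb E[f(u)\mid B].$$

The two copies share $B$ and have no common jumps. Stationarity of their product gives

$$2\operatorname{Cov}\big(-\mathcal L_tf(u),f(\tilde u)\big)=\sigma^2\,\mathbb E[U(u)U(\tilde u)]=(1+o(1))\sigma^2 .$$

By (20) and Step 5, $\operatorname{Cov}(-\mathcal Lf(u),f(\tilde u))\ge\kappa'\Gamma D_2$. By conditional independence, $|\operatorname{Cov}(\zeta,f(\tilde u))|\le\|\zeta\|_2\sqrt{D_2}$. Thus

$$2\kappa'\Gamma D_2\le(1+o(1))\sigma^2+C\sqrt{w\,\Gamma D_2}.$$

Since $w\to0$, we get $D_2\le(1+o(1))\sigma^2/(2\kappa'\Gamma)$. The function $f(u)-u$ is nondecreasing, so two applications of (20) give

$$\operatorname{Var}\mathbb E[u\mid B]=\operatorname{Cov}(u,\tilde u)\le D_2\le(1+o(1))\frac{\sigma^2}{2\kappa'\Gamma}. \tag{22}$$

Neurons in different clusters are independent given $B$. By Cauchy–Schwarz, the right side of (22) bounds their $|Q_{ij}|$, even if the cluster sizes differ.

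**Step 7: covariance within a cluster.** Put $D_1=\operatorname{Var}f(u)$. Stationarity gives

$$2\operatorname{Cov}\big(-\mathcal L_tf(u),f(u)\big)=\sigma^2\mathbb EU(u)^2+n\nu_0\,\mathbb E\big[\psi_t(u)\,(f(u-J)-f(u))^2\big].$$

We have $|f(u-J)-f(u)|\le Je^{\theta w}U(u)$ and $n\nu_0\mathbb EJ^2\le\Gamma w$. The right side is therefore at most $(1+o(1))(\sigma^2+\Gamma w)$.

Nondecreasing functions of one variable have nonnegative covariance. Step 5 and (21) then give

$$2\kappa'\Gamma D_1\le(1+o(1))(\sigma^2+\Gamma w)+C\sqrt w\,(1+\Gamma D_1).$$

Since $f'\ge1$ and $\sigma>0$,

$$\operatorname{Var}u\le D_1\le\frac{1+o(1)}{2\kappa'}\Big(\frac{\sigma^2}\Gamma+\frac\Gamma{\nu_0n}\Big). \tag{23}$$

For distinct $i,j$ in the cluster, $Q_{ij}=\operatorname{Var}u+2\operatorname{Cov}(u,z_i)$. By symmetry, $z_i$ can be replaced here by the cluster average of the private inputs. Hence

$$|\operatorname{Cov}(u,z_i)|\le\sqrt{q\operatorname{Var}u/n}=o(\epsilon).$$

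So $|Q_{ij}|$ also satisfies the bound (23).

Finally, sum (22) and (23) over pairs. The second term of (23) contributes

$$\frac1{N(N-1)}\sum_{\text{clusters}}n(n-1)\frac\Gamma{\nu_0n}\le\frac\Gamma{\nu_0N}.$$

Since $\kappa'<\kappa$ was arbitrary, this proves (8). The weight of a neuron is $nw=(1+o(1))\Gamma/\nu_0$, which completes the proof. ∎
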